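# Policy Expressivity using Single-Qubit Readouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variational softmax policy of Sequeira, Santos and Barbosa encodes $n$ features in $n$ qubits and reads the preference for each of $m\le n$ actions from one qubit. Its observables commute and have a fixed joint spectrum, and it uses no ancillas. We ask which policies are lost through this choice. For two actions and every $n\ge2$, and for all $m\le n$ when $n\ge130$, only constant biases are lost: a deep enough circuit reproduces exactly every softmax policy defined by traceless observables, commuting or not. For large $n$, the inverse temperature must grow by a factor $\Theta(\sqrt m)$ in the worst case, and unlimited ancillas would not improve this order. As consequences, we determine the saturated rank of the Fisher information matrix and, to within one, the number of trainable parameters needed.

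## 1 Introduction

A Variational Quantum Circuit (VQC) becomes a Reinforcement Learning policy once an observable is attached to each action. Jerbi et al. [2] allow trainable combinations of observables. Sequeira, Santos and Barbosa [1] make a more economical choice. After a single layer of angle encoding and a hardware-efficient ansatz, the preference for action $a$ is the expectation of $Z$ on qubit $a$. A trainable inverse temperature $\beta$ rescales all the preferences together.

It is acknowledged in [1] that a single encoding layer restricts the available functions. This work asks whether the readout restricts them further.

There is good reason to expect that it does. General observables are incompatible, whereas the circuit measures in one basis. With as many actions as qubits, every string of $n$ outcomes must label exactly one basis vector, and no qubit is left for a dilation or a random coin. Nevertheless, angle encoding hides enough of each operator to overcome both obstacles.

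This work contributes:

- An exact description of the policies that the circuit expresses at large depth, including the case in which every qubit is read out.
- A proof that, on angle-encoded inputs and for large $n$, any $q\le n-1$ traceless observables of norm at most one are simultaneously reproduced by single-qubit readouts, with an attenuation of the optimal order $1/\sqrt q$.
- The generic rank of the policy's Fisher information matrix at large depth, with a matching parameter count.

Section 2 discusses earlier results, and Section 3 fixes the model. Section 4 states the theorems and the lemmas behind them. Section 5 treats parameter counts and Fisher information, and Section 6 concludes. The appendices contain the remaining proofs.

## 2 Related Work

Schuld et al. [3] show that the encoding determines the Fourier frequencies of a quantum model. Their universality theorem leaves the observable free. Mhiri et al. [4] study constraints on the Fourier coefficients. Bashir et al. [5] characterize the observables reachable from one fixed readout under several kinds of dynamics. Here several readouts share one unitary, and observables are compared only on the encoded states. The saturation of Fisher ranks is studied by Larocca et al. [9], and its dependence on inputs and measurements by Yao [10].

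The closest quantitative results concern measurement simulation. Bluhm and Nechita [7], building on Passer et al. [6], prove that any $q$ binary measurements become jointly measurable at visibility $1/\sqrt q$. Anticommuting observables make this tight, and our lower bound adapts that example. Their joint measurement is a POVM, which in general needs ancillas. Kotowski and Oszmaniec [8] remove the ancillas from any POVM at a constant loss of visibility, using a randomly chosen projective measurement and classical post-processing. Compared with [7, 8], we restrict the inputs to angle-encoded states and retain the order $1/\sqrt q$ with no ancillas, no randomization and no post-processing. Section 4.1 shows that some restriction on the inputs is necessary.

Two ingredients are well known. Real product states do not detect every real operator, which is the failure of local tomography in real quantum theory [11]. Completing a contraction to a unitary with a square root is Halmos's dilation [12].

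## 3 Variational Softmax Policies

Throughout, $d=2^n$ and $2\le m\le n$. The Pauli matrices are $X,Y,Z$. The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_2$. Operators on a subspace are extended by zero.

### 3.1 Embedding

The encoding of [1] applies $e^{-iXs_j}$ to qubit $j$. Up to a fixed phase gate on each qubit, which we absorb into the circuit, it prepares the real state

$$|s\rangle=\bigotimes_{j=1}^n\big(\cos s_j|0\rangle+\sin s_j|1\rangle\big),\qquad s\in[-\pi,\pi]^n .$$

On qubit $j$, the expectations of $Z,X,Y$ are $\cos2s_j$, $\sin 2s_j$ and $0$.

Let $\mathcal V_n$ be the real span of $\{I,X,Z\}^{\otimes n}$, let $\mathcal V_n^0$ be its traceless part, and let $\Pi$ be the orthogonal projection onto $\mathcal V_n$. For Hermitian $A,B$, write $A\equiv B$ if $\langle s|A|s\rangle=\langle s|B|s\rangle$ for every $s$. This holds exactly when $\Pi A=\Pi B$. Equivalent operators have the same trace. Since $|s\rangle$ is real, $A\equiv\bar A$, where the bar denotes complex conjugation.

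### 3.2 Parameterized model

Layer $l$ applies $R_y$ and $R_z$ rotations to every qubit, followed by $\mathrm{CNOT}[i,(i+l)\bmod n]$ for $i=1,\dots,n$. When $n$ divides $l$ this cascade is undefined, and we omit it. With $L$ layers, the unitary $U(\theta)$ has $2nL$ angles.

**Lemma 1 (Universality of the ansatz).** *For each $n\ge2$ there is $L_n$ such that, for $L\ge L_n$, every unitary equals $U(\theta)$ up to a phase, at some $\theta$ where the differential of $U(\cdot)$ has rank $d^2-1$.*

Appendix A gives the standard controllability argument. From now on, $L\ge L_n$.

### 3.3 Measurement and post-processing

The readouts of a unitary $U$ are $R_a=U^\dagger Z_aU$, and its policy is

$$\pi(a|s)\propto\exp\big(\beta\langle s|R_a|s\rangle\big),\qquad a=1,\dots,m. \tag{1}$$

We compare it with the class $\mathcal P$ of all policies

$$\pi(a|s)\propto\exp\langle s|O_a|s\rangle,\qquad O_a\text{ Hermitian and traceless}. \tag{2}$$

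These are the policies whose log-odds lie in the span of $\bigotimes_j\{1,\cos2s_j,\sin2s_j\}$ and have no constant term.

A policy in $\mathcal P$ has coordinates $(\Pi(O_a-O_m))_{a<m}\in(\mathcal V_n^0)^{m-1}$. Thus $\mathcal P$ has dimension

$$k^*=(m-1)(3^n-1).$$

Policy (1) belongs to $\mathcal P$. Its coordinates are $\beta\Psi(U)$, where

$$\Psi(U)=\big(\Pi(R_a-R_m)\big)_{a<m}.$$

## 4 Expressible Policies

### 4.1 Characterization

**Theorem 2 (Expressible policies).** *Suppose that $m=2$ or $n\ge130$. There is a unitary $U_0$ with $\Psi(U_0)=0$ at which the differential of $\Psi$ is onto $(\mathcal V_n^0)^{m-1}$. Consequently, the policies (1) are exactly the policies in $\mathcal P$.*

The second assertion follows from the first: the image of $\Psi$ contains a neighbourhood of zero, which $\beta$ rescales. The first assertion is proved in Appendices B.3 and B.4.

The embedding is essential. If the inputs were tomographically complete, equality of (1) and (2) would force $O_1-O_2=\beta(R_1-R_2)$. The right side has at most three distinct eigenvalues, so the theorem would already fail for two actions.

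### 4.2 Inverse temperature

The factor $\beta$ multiplies shot noise as well as signal, so its size matters. It is controlled by the following result.

**Theorem 3 (Simultaneous readout).** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $1\le q\le n-1$, and let $O_1,\dots,O_q$ be traceless Hermitian operators of norm at most one. Then some $n$-qubit unitary has readouts*

$$R_a\equiv\frac{c}{\sqrt q}\,O_a\quad(a\le q),\qquad R_{q+1}\equiv0 .$$

Let $\beta^*(n,m)$ be the infimum of the numbers $b$ such that every policy (2) with $\max_a\|O_a\|\le1$ has the form (1) with $|\beta|\le b$.

**Theorem 4 (Optimal inverse temperature).** *For $n\ge n_0$ and $2\le m\le n$,*

$$\sqrt{m-1}\ \le\ \beta^*(n,m)\ \le\ \frac2c\sqrt{m-1}.$$

*If the circuit may also use ancillas, randomness and classical post-processing to produce its $m$ outcomes in $\{\pm1\}$, some of these policies still require $|\beta|\ge(m-1)/\sqrt m$.*

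Thus, in the worst case, the readout of [1] is within a constant factor of the best measurement on one encoded state that returns one sign per action. Both theorems are proved in Appendix C.

### 4.3 Construction of the measurement

A *frame* on a space of dimension $2^j$ is an orthonormal basis $(u_z)$ labelled by $z\in\{\pm1\}^j$. Its readouts are $\sum_z z_a|u_z\rangle\langle u_z|$ for $a\le j$. A frame on $\mathbb C^d$ determines a unitary with the same readouts.

The first lemma finds a half-dimensional subspace that is orthogonal to its conjugate and still carries every function of the encoded state.

**Lemma 5 (Conjugate splitting).** *There is an orthogonal decomposition $(\mathbb C^2)^{\otimes8}=E\oplus\bar E$ such that every Hermitian operator on eight qubits is equivalent to one supported on $E$.*

The encoded states cannot distinguish a vector $u$ from $\bar u$. If these receive labels that agree only in coordinate $a$, their contributions add in readout $a$ and cancel in all the others. This allows the readouts to be adjusted separately.

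**Lemma 6 (Exact correction).** *There are absolute constants $\kappa,C_1$ such that, for $n\ge130$ and $1\le q\le n-1$, there is an orthogonal decomposition $\mathbb C^d=H_0\oplus H_1$ into equal dimensions with these properties.*

1. *The projectors onto $H_0$ and $H_1$ are equivalent, and $H_0$ has a frame whose readouts are all equivalent to zero.*
2. *Every Hermitian $O$ is equivalent to an operator supported on $H_0$ of norm at most $\kappa^2\|O\|$.*
3. *For all traceless Hermitian $B_1,\dots,B_q$ of norm at most $n^{-C_1}$, the space $H_1$ has a frame whose first $q$ readouts are equivalent to $B_1,\dots,B_q$. Near $B=0$, the frame can be chosen smoothly in $B$.*

Lemma 6 is exact, but it handles only weak signals. A random frame supplies a signal of the right strength, with an error small enough for Lemma 6 to remove.

**Lemma 7 (Approximate frame).** *There is an absolute constant $C_2$ with the following property. Let $n\ge3$ and $1\le q\le n-1$, and let $H\subset\mathbb C^d$ have dimension $d/2$. For any traceless Hermitian $T_1,\dots,T_q$ on $H$ of norm at most one, some frame on $H$ has readouts $S'_a$ satisfying*

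$$\Big\|\Pi\Big(S'_a-\frac{T_a}{8\sqrt q}\Big)\Big\|\le C_2\,n^2\,(3/4)^{n/2}\qquad(a\le q).$$

Lemmas 5, 6 and 7 are proved in Appendices B.1, B.2 and C.1.

## 5 Parameter Count and Fisher Information

The circuit is assessed in [1] through its number of parameters and the spectrum of

$$F(\theta,\beta)=\mathbb E_{s}\,\mathbb E_{a\sim\pi(\cdot|s)}\big[\nabla\log\pi(a|s)\,\nabla\log\pi(a|s)^\top\big].$$

Theorem 2 bears on both.

**Corollary 8 (Parameters and rank).** *Suppose that $m=2$ or $n\ge130$.*

- ***Parameter count.*** *All but $k^*$ angles can be frozen, independently of the target, so that the remaining angles and $\beta$ still give all of $\mathcal P$. No smooth model with fewer than $k^*$ real parameters gives all of $\mathcal P$.*
- ***Fisher information.*** *If the support of the distribution of $s$ has nonempty interior, then $\operatorname{rank}F\le k^*$, with equality for almost every $(\theta,\beta)$.*

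*Proof.* By Lemma 1 and Theorem 2, the map $\theta\mapsto\Psi(U(\theta))$ vanishes and has rank $k^*$ at some $\theta_0$. Keep $k^*$ angles whose Jacobian columns are independent. By the inverse function theorem, they cover a neighbourhood of zero. For the converse, a smooth image of a lower-dimensional space has measure zero.

A direction lies in $\ker F$ exactly when the derivatives of all log-odds along it vanish on the support. These derivatives are trigonometric polynomials, so they then vanish identically. Hence $F$ has the same rank as the Jacobian of $(\theta,\beta)\mapsto\beta\Psi(U(\theta))$. This rank is $k^*$ at $(\theta_0,1)$, and therefore almost everywhere by analyticity. ∎

With the dimensions of CartPole, $n=4$ and $m=2$, the rank saturates at exactly $80$. The other $8L-79$ eigenvalues vanish because of redundant parameters, whether or not there is a barren plateau.

## 6 Conclusion

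In the ranges covered here, reading one qubit per action removes only the constant biases from the angle-encoded softmax policies. For large $n$, it costs a factor $\Theta(\sqrt m)$ in inverse temperature.

Three limitations remain. Theorem 2 does not cover $m\ge3$ with $n<130$, which includes the Acrobot setting of [1]. The constants $c$ and $n_0$ have not been computed. Finally, covering all of $\mathcal P$ requires $2nL+1\ge k^*$, so the depth is necessarily exponential, and the results make no claim about training shallow circuits.

## Appendix A: Universality of the ansatz

*Proof of Lemma 1.* Let $Q_l$ be the product of the first $l$ cascades. The cascades are permutation matrices and repeat with period $n$, so $Q_p=I$ for some multiple $p$ of $n$.

In a run of $p$ layers, set all angles but one to zero. This gives any rotation generated by $Y_j$ or $Z_j$, or by their conjugates under $Q_1$. The Lie algebra so generated contains all single-qubit generators, and also $i\,Q_1^\dagger X_jQ_1=iX_jX_{j+1}$ for $j<n$. It is therefore $\mathfrak{su}(d)$.

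Following [13], consider all finite products of these rotations as functions of their angles. Choose a product $g$ and a point where the rank of the differential is largest. Near that point, the image is a submanifold. By maximality, the right-invariant vector field of each generator is tangent to it, and hence so are all their brackets. The rank is therefore $d^2-1$.

If $\mathcal O$ is the image of $g$, then $\mathcal O^{-1}\mathcal O$ is a neighbourhood of $I$. A finite power of it covers the compact connected group $SU(d)$. Multiplying by one more copy of $g$, taken at its regular point, reaches every element at a regular point. Additional layers with zero angles only multiply the result by a fixed unitary. ∎

## Appendix B: Exact realization of policies

### B.1 Conjugate splitting

*Proof of Lemma 5.* The real orthogonal matrices $J$ of even size $k$ with $J^2=-I$ form the manifold $O(k)/U(k/2)$, of dimension $\nu(k)=k^2/4-k/2$.

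Take $k=256$, and let $E$ be the range of the projector $P=(I+iJ)/2$. Then $\bar P=I-P$. We need $\Pi$ to map the Hermitian operators on $E$ onto $\mathcal V_8$. By duality, this means that $P\Delta P\neq0$ for every nonzero $\Delta\in\mathcal V_8$. The imaginary part of $4P\Delta P$ is $J\Delta+\Delta J$. It therefore suffices to find $J$ that anticommutes with no nonzero element of $\mathcal V_8$.

We count dimensions of semialgebraic sets. Such a set is a finite union of smooth manifolds. Its dimension does not increase under projection, and it is at most the dimension of a projection plus the largest dimension of a fibre [14].

*Elements of rank $\rho$.* Let $\Delta\in\mathcal V_8$ have rank $\rho\ge1$, and let $G$ project onto its range. If $\Delta'$ is tangent at $\Delta$ to a manifold of rank-$\rho$ elements, then $(I-G)\Delta'(I-G)=0$. Hence

$$\|\Delta'\|_2^2\le2\operatorname{tr}(G\Delta'^2).$$

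Sum this inequality over an orthonormal basis of the tangent space, and extend that basis to an orthonormal basis $(B_i)$ of $\mathcal V_8$. The sum $\sum_iB_i^2$ does not depend on the basis, and the Pauli basis shows that it equals $(3/2)^8I$. The rank-$\rho$ elements thus form a set of dimension at most

$$\min\{2(3/2)^8\rho,\ 3^8\}\le\min\{52\rho,\ 6561\}. \tag{3}$$

*Matrices anticommuting with $\Delta$.* Such a $J$ preserves $\ker\Delta$ and maps the positive spectral subspace of $\Delta$ isometrically onto the negative one. Both subspaces must have dimension $\rho/2$, and the isometry determines $J$ on the range of $\Delta$. These $J$ therefore have codimension at least

$$\nu(256)-\nu(256-\rho)-\dim O(\rho/2)=\rho\,(127.75-0.375\rho). \tag{4}$$

For $\rho\le200$, expression (4) is at least $52.75\rho$. For $200\le\rho\le256$, it is at least $8128$ by concavity. In both cases it exceeds (3). The set of anticommuting pairs $(\Delta,J)$ with $\Delta\ne0$ thus has dimension less than $\nu(256)$, so its projection misses some $J$. ∎

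### B.2 Exact correction

*Proof of Lemma 6.* Put $E_+=E$ and $E_-=\bar E$. Lemma 5 gives Hermiticity-preserving linear maps $\Lambda_\pm$ such that $\Lambda_\pm(A)$ is supported on $E_\pm$ and has the same expectations as $A$ on encoded states. Let $\kappa\ge1$ bound their completely bounded norms, which are finite because the dimension is fixed.

**Blocks.** Set

$$r=1+\lceil\log_2 2n\rceil,\qquad M=2^{r-1},\qquad N=q(2r+1),\qquad t=\lceil\log_2 8N\rceil .$$

Then $2n\le M<4n$. If $130\le n\le196$, then $r=10$ and $t\le15$. If $n\ge197$, then $r\le\log_2n+3$ and $8N\le n^2$. In both cases,

$$t\le2\log_2n+1,\qquad r+8t\le n .$$

Choose $C_1$ so that $4n\kappa^tn^{-C_1}\le1$ for all these $n$ and $q$.

Reserve the first $r$ qubits, and select $t$ disjoint groups of eight among the others. For $w\in\{\pm\}^t$, restrict group $i$ to $E_{w_i}$. This gives mutually orthogonal blocks

$$H^w=(\mathbb C^2)^{\otimes r}\otimes F_w,\qquad \dim H^w=b:=2^{n-t},\qquad \overline{H^w}=H^{-w}.$$

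Let $\Lambda_w$ apply $\Lambda_{w_i}$ to group $i$, for every $i$. Since encoded states are product states, $\Lambda_w(A)\equiv A$. Moreover, $\|\Lambda_w(A)\|\le\kappa^t\|A\|$.

Let $H_0$ be the sum of the blocks with $w_1=w_2$, and let $H_1$ be the sum of the others. Their projectors differ by $(iJ)\otimes(iJ)$ on the first two groups, which is equivalent to zero. The space $H_0$ is a sum of conjugate pairs of blocks, so it has a frame with $u_{-z}=\bar u_z$. All readouts of that frame are equivalent to zero. This proves part 1. Applying $\Lambda_+$ to the first two groups proves part 2.

**Pieces.** Expand $B_a/2$ in Pauli matrices on qubit 1. Expand its identity component on qubit 2, and continue up to qubit $r$. Discarding the $Y_j$ terms gives

$$\tfrac12B_a\equiv\sum_{j=1}^r\big(X_j\otimes A_j+Z_j\otimes A'_j\big)+C . \tag{5}$$

Here $A_j$ and $A_j'$ act on the qubits after $j$, while $C$ is traceless and acts on the qubits after $r$. Each coefficient is a normalized partial trace of $B_a/2$, possibly multiplied by a Pauli matrix, so its norm is at most $\|B_a\|/2$.

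There are $N$ pieces in total, and $H_1$ contains $2^{t-2}\ge N$ conjugate pairs of blocks. Assign each piece its own pair $H^w,H^{-w}$. We now construct a traceless Hermitian involution $T$ on $H^w$ that is equivalent to the piece.

For a piece $\sigma_j\otimes A$ with $\sigma\in\{X,Z\}$, regard $\tilde A=\Lambda_w(A)$ as an operator on $(\mathbb C^2)^{\otimes(r-j)}\otimes F_w$, and put

$$T=\sigma_j\otimes\tilde A+Y_j\otimes(I-\tilde A^2)^{1/2}.$$

The two terms anticommute, so $T^2=I$ on $H^w$. The second term has zero expectation on encoded states.

For the piece $C$, identify $F_w$ with $p=n-r-t$ qubits, and list their $X$ and $Z$ operators as $\Gamma_1,\dots,\Gamma_{2p}$. Starting from $C^{(0)}=\Lambda_w(C)$, define

$$C^{(i)}=\tfrac12\big(C^{(i-1)}+\Gamma_iC^{(i-1)}\Gamma_i\big),\qquad C_i'=C^{(i-1)}-C^{(i)}.$$

Then $C'_i$ anticommutes with $\Gamma_i$, and $\|MC'_i\|\le1/2$. The operator $C^{(2p)}$ is a traceless multiple of the identity, so $\sum_iC'_i=\Lambda_w(C)$. Pad the list to length $M$ with $C'_i=0$ and $\Gamma_i=\Gamma_1$.

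Let $P_1,\dots,P_M$ project onto the product $Y$-eigenbasis of qubits $2,\dots,r$. Each has expectation $1/M$ on every encoded state. Put

$$T=\sum_{i=1}^M\Big(I\otimes P_i\otimes MC'_i+Y\otimes P_i\otimes\Gamma_i\big(I-M^2C_i'^2\big)^{1/2}\Big).$$

Since $\Gamma_i$ commutes with $C_i'^2$ and anticommutes with $C'_i$, this is a traceless Hermitian involution. It satisfies $T\equiv\sum_iC'_i\equiv C$.

**Labels.** For $z\in\{\pm1\}^{n-1}$, let $z^a$ be $z$ with coordinate $a$ flipped. For each $a$, the labels split into $2^{n-3}$ quadruples $\{z,-z,z^a,-z^a\}$.

For every piece of $B_a$, reserve $b/2$ quadruples of this type, keeping all reserved quadruples disjoint. This can be done greedily. In total, $2Nb\le2^{n-2}$ labels are reserved, so fewer than $2^{n-2}$ are taken before any step. The taken set is closed under negation, so a quadruple that meets it contains at least two taken labels. Fewer than $2^{n-3}$ quadruples are therefore blocked.

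Each quadruple consists of the two pairs $\{z,-z^a\}$ and $\{-z,z^a\}$. The labels in a pair agree only in coordinate $a$. That coordinate is $+1$ for one pair and $-1$ for the other.

The involution $T$ of the piece has an orthonormal eigenbasis with $b/2$ vectors of each sign. For each eigenvector $u$, give $u$ and $\bar u$ the labels of a reserved pair whose coordinate $a$ is the eigenvalue. These vectors contribute $T+\bar T\equiv2T$ to readout $a$. To every other readout they contribute terms

$$\pm\big(|u\rangle\langle u|-|\bar u\rangle\langle\bar u|\big)\equiv0 .$$

The unused blocks come in conjugate pairs, and the unused labels come in opposite pairs. Label them with $u_{-z}=\bar u_z$, which contributes nothing up to equivalence. By (5), readout $a$ is equivalent to $B_a$.

Finally, each $T$ depends smoothly on $B$. Near $B=0$, a smooth eigenbasis is obtained by projecting the eigenbasis at zero with $(I\pm T)/2$ and applying Gram–Schmidt. ∎

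### B.3 Any number of actions

*Proof of Theorem 2 for $n\ge130$.* Apply Lemma 6 with $q=m-1$. Use the frame of part 1 on $H_0$ and the frame of part 3 on $H_1$. Append a last label equal to $+1$ on $H_0$ and $-1$ on $H_1$. Then $R_a\equiv B_a$ for $a<m$, and $R_n\equiv0$.

Exchange output qubits $m$ and $n$. We obtain a smooth family with $\Psi(U(B))=B$ for all small $B\in(\mathcal V_n^0)^{m-1}$. Take $U_0=U(0)$. ∎

### B.4 Two actions

*Proof of Theorem 2 for $m=2$.* The operators $D=(R_1-R_2)/2$ are exactly the Hermitian operators with eigenvalues $1,0,-1$ of multiplicities $d/4,d/2,d/4$. The differential of $\Psi$ sends an anti-Hermitian $K$ to $2\Pi[D,K]$. An element $\Delta\in\mathcal V_n^0$ is orthogonal to its range exactly when $[D,\Delta]=0$. We therefore need $D\equiv0$ that commutes with no nonzero $\Delta\in\mathcal V_n^0$.

Let $|y\rangle$, for $y\in\{0,1\}^{n-1}$, be the product $Y$-eigenbasis of qubits $2,\dots,n$. In the $Y$-eigenbasis, $X$ and $Z$ are off-diagonal. Hence the $2\times2$ block $\langle y|\Delta|y'\rangle$ depends only on $v=y-y'$. Call it $M_v$. It is a complex combination of $I,X,Z$, so it is symmetric. Moreover, $M_0$ is traceless.

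For $n=2$, take $D=Y\otimes|y\rangle\langle y|$ with $y=0$. Commutation forces $M_{\pm1}=0$ and $[Y,M_0]=0$, so $\Delta=0$.

For $n\ge3$, put

$$\alpha_y=\frac{\pi}{2^{n-1}}\sum_i2^{i-1}y_i,\qquad \varphi_y=\binom{\cos\alpha_y}{\sin\alpha_y},\qquad \chi_y=\binom{-\sin\alpha_y}{\cos\alpha_y}.$$

With $G_y=\varphi_y\varphi_y^\top$, define

$$D=\sum_y(-1)^{y_1}G_y\otimes|y\rangle\langle y| .$$

This has the required spectrum. For either value of $y_1$, the numbers $e^{2i\alpha_y}$ sum to zero, so $\sum_y(-1)^{y_1}G_y=0$. Each $|y\rangle\langle y|$ has expectation $2^{1-n}$ on encoded states. Hence $D\equiv0$.

Commutation means that

$$(-1)^{y_1}G_yM_v=(-1)^{y_1'}M_vG_{y'}\qquad\text{whenever }v=y-y' .$$

It follows that $M_v=\lambda\,\varphi_y\varphi_{y'}^\top+\mu\,\chi_y\chi_{y'}^\top$, with $\lambda=0$ if $y_1\ne y_1'$. Symmetry of $M_v$ gives $(\lambda+\mu)\sin(\alpha_{y'}-\alpha_y)=0$. For $v\ne0$ the sine is nonzero, so

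$$M_v=\lambda\big(\cos(\alpha_y+\alpha_{y'})Z+\sin(\alpha_y+\alpha_{y'})X\big). \tag{6}$$

There are three cases.

- If $v_1\ne0$, then $\lambda=0$, so $M_v=0$.
- If $v_1=0$ and $v\neq0$, change $y_1=y_1'$ from $0$ to $1$. This preserves $v$ and shifts $\alpha_y+\alpha_{y'}$ by $\pi/2^{n-2}\in(0,\pi)$. The two matrices in (6) are linearly independent, so $M_v=0$.
- If $v=0$, then $M_0$ commutes with the projectors at angles $0$ and $\pi/2^{n-1}$. These generate all $2\times2$ matrices, so $M_0$ is scalar and hence zero. ∎

## Appendix C: Bounds on the inverse temperature

### C.1 Approximate frame

We use three published results.

- **Concentration** [15, Theorem 5.17]. If $W$ is Haar distributed on $U(h)$ and $f$ is $\ell$-Lipschitz for $\|\cdot\|_2$, then $\Pr[f\ge\mathbb Ef+x]\le\exp(-(h-2)x^2/24\ell^2)$.
- **Talagrand's comparison** [16, Corollary 8.6.3]. Suppose a centred process on a Euclidean set $\mathcal T$ has subgaussian increments $\|\xi_x-\xi_y\|_{\psi_2}\le K\|x-y\|_2$. Then $\mathbb E\sup_{\mathcal T}\xi_x\le CK\,\mathbb E\sup_{\mathcal T}\langle g,x\rangle$, where $g$ is standard Gaussian and $C$ is absolute.
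- **Matrix Gaussian series** [17, Theorem 4.1.1]. For Hermitian $d\times d$ matrices $B_i$ and independent standard Gaussians $g_i$, we have $\mathbb E\|\sum_ig_iB_i\|\le(2\|\sum_iB_i^2\|\log2d)^{1/2}$.

*Proof of Lemma 7.* Identify $H$ with $n-1$ qubits. Put $h=d/2$ and $\eta=1/(4\sqrt q)$. Let $\mathcal B$ be the set of $q$-tuples of traceless Hermitian operators on $H$ of norm at most one. For $A\in\mathcal B$ and Haar distributed $W$, define

$$S_a=WZ_aW^\dagger,\qquad K_a=\frac\eta2[A_a,S_a],\qquad G=e^{K_q}\cdots e^{K_1},\qquad S_a'=GS_aG^\dagger .$$

The $K_a$ are anti-Hermitian, so the $S_a'$ are readouts of a frame.

**The mean.** Multiplying $W$ on the right by a product of $X$ operators preserves its law. It replaces $(S_a,K_a)$ by $(\varepsilon_aS_a,\varepsilon_aK_a)$, with arbitrary signs $\varepsilon_a$. Write $\mathcal K_a=[K_a,\cdot\,]$. Averaging over the signs gives

$$\mathbb ES_a'=\mathbb E\big[\cosh\mathcal K_q\cdots\cosh\mathcal K_{a+1}\,\sinh\mathcal K_a\,\cosh\mathcal K_{a-1}\cdots\cosh\mathcal K_1\,(S_a)\big].$$

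In the norm induced by the operator norm, $\|\mathcal K_a\|\le2\eta$, and $e^{x\mathcal K_a}$ is an isometry for real $x$. Taylor's formula therefore gives

$$\|\cosh\mathcal K_a\|\le1,\qquad\|\cosh\mathcal K_a-\mathrm{id}\|\le2\eta^2,\qquad\|\sinh\mathcal K_a-\mathcal K_a\|\le\tfrac43\eta^3 .$$

Replacing the factors one at a time, we obtain

$$\|\mathbb ES_a'-\mathbb E\,\mathcal K_a(S_a)\|\le\tfrac43\eta^3+4(q-1)\eta^3\le\eta/4 .$$

Now $\mathcal K_a(S_a)=\eta(A_a-S_aA_aS_a)$. Unitary invariance gives

$$\mathbb E\,S_a\otimes S_a=\frac{h\,\mathrm{SWAP}-I}{h^2-1},$$

and hence $\mathbb E\,S_aA_aS_a=-A_a/(h^2-1)$. The continuous map $\Phi(A)=(\mathbb ES'_a/\eta)_{a\le q}$ thus satisfies $\|\Phi_a(A)-A_a\|\le1/2$.

It follows that $A\mapsto(T_a/2+A_a-\Phi_a(A))_{a\le q}$ maps $\mathcal B$ to itself. By Brouwer's theorem it has a fixed point. Fix that $A$. Then

$$\mathbb ES_a'=\frac{T_a}{8\sqrt q}\qquad(a\le q).$$

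**The fluctuations.** Suppose $W$ changes by $\epsilon$ in $\|\cdot\|_2$. Each $S_a$ changes by at most $2\epsilon$, each $K_a$ by at most $2\eta\epsilon$, and $G$ by at most $2q\eta\epsilon$. Thus $S'_a$ is $3\sqrt q$-Lipschitz in $W$. By concentration, the process

$$\xi_\Delta=\operatorname{tr}\Delta(S'_a-\mathbb ES_a'),\qquad\Delta\in\mathcal V_n,$$

has subgaussian increments with constant $O(\sqrt{q/d})$.

Take $\mathcal T=\{\pm\Pi|\psi\rangle\langle\psi|:\|\psi\|=1\}$. Then $\sup_{\mathcal T}\xi_\Delta=\|\Pi(S_a'-\mathbb ES_a')\|$. For a standard Gaussian $g\in\mathcal V_n$, we likewise have $\sup_{\mathcal T}\langle g,\Delta\rangle=\|g\|$.

The normalized Pauli basis of $\mathcal V_n$ satisfies $\sum_iB_i^2=(3/2)^nI$. The comparison and Gaussian series bounds now give

$$\mathbb E\|\Pi(S_a'-\mathbb ES_a')\|=O\Big(\sqrt{q/d}\,\sqrt{n(3/2)^n}\Big)=O\big(\sqrt{qn}\,(3/4)^{n/2}\big).$$

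Sum over $a\le q$, and choose $W$ for which the sum is at most its mean. ∎

### C.2 Simultaneous readout

*Proof of Theorem 3.* Choose $n_0\ge130$ so that $C_2n^2(3/4)^{n/2}\le n^{-C_1}$ for all $n\ge n_0$.

By Lemma 6(2), there are traceless $T_a$ on $H_0$ with $\|T_a\|\le1$ and $T_a\equiv O_a/\kappa^2$. Take the frame of Lemma 7 on $H_0$. The residuals

$$B_a=\Pi\Big(\frac{T_a}{8\sqrt q}-S_a'\Big)$$

are traceless and have norm at most $n^{-C_1}$. Lemma 6(3) realizes them on $H_1$.

Join the two frames with a last label that distinguishes $H_0$ from $H_1$. Then

$$R_a\equiv S_a'+B_a\equiv\frac{O_a}{8\kappa^2\sqrt q}\quad(a\le q),\qquad R_n\equiv0 .$$

Exchange output qubits $q+1$ and $n$, and put $c=1/(8\kappa^2)$. ∎

### C.3 Optimal inverse temperature

*Proof of Theorem 4.* For the upper bound, apply Theorem 3 to $(O_a-O_m)/2$ for $a<m$, and take $\beta=2\sqrt{m-1}/c$.

For the lower bounds, take

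$$O_a=\gamma_a:=Z_1\cdots Z_{a-1}X_a\in\mathcal V_n^0 .$$

These operators anticommute and square to $I$, so $\|\sum_ax_a\gamma_a\|=(\sum_ax_a^2)^{1/2}$ for real $x$.

Any circuit, with or without the additional resources, induces a POVM $(M_z)_{z\in\{\pm1\}^m}$ on the encoded register. Its readouts are $R_a=\sum_zz_aM_z$. Equality of the policies means that the operators $\beta R_a-\gamma_a$ are all equivalent to one another.

Put $\tilde\gamma_a=\gamma_a-\frac1m\sum_b\gamma_b$ and $\tau=\operatorname{tr}/d$. The $\tilde\gamma_a$ lie in $\mathcal V_n$ and sum to zero. Therefore

$$\beta\sum_a\tau(R_a\tilde\gamma_a)=\sum_a\tau(\gamma_a\tilde\gamma_a)=m-1 .$$

Write $\mu_z=\frac1m\sum_az_a$. Then $\sum_az_a\tilde\gamma_a=\sum_a(z_a-\mu_z)\gamma_a$ has norm $(m-m\mu_z^2)^{1/2}$. Hence

$$m-1\le|\beta|\sum_z\tau(M_z)\,(m-m\mu_z^2)^{1/2}\le|\beta|\sqrt m .$$

For the circuit (1), $\tau(M_z)=2^{-m}$, so the average of $\mu_z^2$ is $1/m$. Jensen's inequality then bounds the sum by $\sqrt{m-1}$, which gives $|\beta|\ge\sqrt{m-1}$. ∎
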